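\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}
\newcommand{\Hn}{\mathcal{H}_n^\epsilon}
\newcommand{\ii}{\mathrm{i}}

\title{A variance calculation separates gradient measurements from energy measurements in variational algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Napp proved that measuring gradients can speed up a variational quantum algorithm. For a family of 1-local observables on $n$ qubits, they showed that precision $\epsilon$ costs $\Omega(n^3/\epsilon^2)$ energy measurements taken near the optimum, that $O(n^2/\epsilon)$ gradient measurements suffice, and that no strategy in their black-box model beats the latter rate. We give a short, self-contained proof of all three statements. Both lower bounds come from one calculation of how much a measurement outcome can reduce the variance of a hidden bit. No packing of the hypercube, entropy, or divergence between distributions is needed. The calculation also improves the first bound to $\Omega(n^4/\epsilon^2)$, and gives $\Omega(n^3/\epsilon)$ for energy measurements at arbitrary states. We show that both of these rates are optimal.
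\end{abstract}

\section{Introduction}

\subsection{Gradient measurements in variational algorithms}

A variational algorithm looks for a low-energy state of an observable $H$ within a parameterized family $\ket{\theta}$. A classical controller chooses the parameters, and a quantum device supplies noisy information about $f(\theta)=\ev{H}{\theta}$. In a \emph{zeroth-order} algorithm, each measurement estimates a value of $f$. A \emph{first-order} algorithm can also estimate a partial derivative of $f$ directly, using a slightly deeper circuit.

Derivatives can be approximated from values, so it is not obvious that the second ability helps. Harrow and Napp \cite{HN} showed that it does. They placed the quantum device inside an oracle that makes one measurement per query, and found a family $\Hn$ of observables on which stochastic gradient descent (SGD) beats every zeroth-order algorithm that stays near the optimum, whatever its ansatz. The purpose of this paper is to prove their separation more simply, for the same family and the same oracle.

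\subsection{Summary of results}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Queries allowed & Bound in \cite{HN} & Bound proved here\\
\midrule
Zeroth-order, near the optimum & $\Omega(n^3/\epsilon^2)$ & $\Theta(n^4/\epsilon^2)$\\
Zeroth-order, any state & $\Omega(n^2/\epsilon)$ & $\Theta(n^3/\epsilon)$\\
First-order, near the optimum & $\Theta(n^2/\epsilon)$ & $\Theta(n^2/\epsilon)$\\
Any order, any state & $\Theta(n^2/\epsilon)$ & $\Theta(n^2/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Queries needed to reach expected error $\epsilon\le 0.01n$ on $\Hn$. The zeroth-order upper bounds recorded in \cite{HN} are $O(n^7/\epsilon^4)$ and $\widetilde O(n^{34}/\epsilon^2)$. The lower bounds there assume $n\ge 15$; those here hold for all $n\ge1$.}\label{tab:results}
\end{table}

The separation consists of Theorems 5.1--5.3 of \cite{HN}. We prove it in the following stronger form (see also Table \ref{tab:results}).

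\begin{theorem}[Informal]
Optimizing $\Hn$ to precision $\epsilon$ with zeroth-order queries near the optimum takes $\Theta(n^4/\epsilon^2)$ queries. With first-order queries, SGD stays in the same region and takes $O(n^2/\epsilon)$. Queries of higher order, or at other states, save at most a constant factor over SGD.
\end{theorem}

The observables in $\Hn$ are indexed by a hidden vector $v\in\{-1,1\}^n$. The lower bounds rest on three observations, each with a one-paragraph proof.
\begin{enumerate}
\item The energy of a state controls the squared distance from its transverse polarization to a multiple of $v$. This one inequality handles both the output state and the queried states.
\item An answer to a query of any order is, up to a known scale, a random sign with mean $a+w\cdot v$, where $w$ is short.
\item Such a sign lowers the expected conditional variance of $v_i$ by $O(w_i^2)$, for an observer who knows all the other bits of $v$.
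\end{enumerate}
The variances initially sum to $n$, and a successful algorithm must halve this sum. It therefore needs $\Omega(n/\max\|w\|^2)$ queries.

\subsection{Related work}

The only earlier proof of the separation that we know is that of \cite{HN}, which adapts methods of \cite{ABRW,JNR}. Its zeroth-order lower bound uses eleven lemmas. It chooses a Gilbert--Varshamov packing, computes the separation of the packed observables, decodes $v$ exactly from the output, and applies Fano's inequality. The mutual information is then bounded through a chain rule, convexity of relative entropy, and estimates of angles on the Bloch sphere. A further data-processing argument treats queries of higher order. The three observations above replace all of these steps.

The idea of treating the hidden bits one at a time is due to Assouad \cite{Assouad}. Arias-Castro, Cand\`es and Davenport \cite{ACD} applied it to adaptive linear measurements, conditioning on the other coordinates and summing the squared coefficients of each measurement. Shamir \cite{Shamir} brought their method to derivative-free optimization, where it gains a factor of the dimension over \cite{JNR}. His regret bound also exploits the fact that queries near the optimum reveal little. These are the closest antecedents of our argument, and we borrow its overall plan from them. They work with Gaussian noise and pass through hypothesis testing and relative entropy. A general bound of the same kind, based on Hellinger distance, appears in \cite{ACST}. For a different variational task, certifying gate updates, lower bounds via relative entropy were recently given in \cite{ASGL}.

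Our Lemma \ref{lem:variance} is thus a bound of Assouad type. Its proof avoids the passage through testing by following the squared error itself. The tool for this is the linear regression formula for a two-valued variable, which Barak, Raghavendra and Steurer \cite[Lemma C.2]{BRS} used to track variance when rounding semidefinite programs. Our upper bounds use standard ideas: the squared-distance recursion for SGD (see \cite{NJLS}) and one-point gradient estimates \cite{FKM,Shamir}. No result from any of these papers is assumed below.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and recalls the regression formula. Section \ref{sec:model} describes the oracle. Section \ref{sec:separation} states and proves the theorems, and Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions and notation}

We write $X_i,Y_i,Z_i$ for the Pauli operators on qubit $i$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. An \emph{ansatz} consists of a starting state $\ket{\Psi}$ and Hermitian generators $A_1,\dots,A_p$, and defines the states
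\[
\ket{\theta}=e^{-\ii A_p\theta_p/2}\cdots e^{-\ii A_1\theta_1/2}\ket{\Psi},\qquad \theta\in\mathbb{R}^p.
\]
A \emph{sign} is a random variable with values in $\{-1,1\}$.

\subsection{Requisite facts about variance}

The conditional mean is the best predictor in mean square, and its error is the expected conditional variance. When we condition a bounded random variable $U$ on a nonconstant sign $\sigma$, the improvement is
\begin{equation}\label{eq:regression}
\Var(U)-\E\Var(U\mid\sigma)=\frac{\Cov(U,\sigma)^2}{\Var(\sigma)}.
\end{equation}
Indeed, every function of $\sigma$ is affine, so $\E[U\mid\sigma]$ is the least-squares line, whose slope is $\Cov(U,\sigma)/\Var(\sigma)$. Both sides of \eqref{eq:regression} therefore equal $\Var(\E[U\mid\sigma])$.

\section{Black-box formulation}\label{sec:model}

This section restates the model of \cite[Sections 3 and 5.4]{HN}, in a notation that covers all orders at once.

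\subsection{Sampling at any order}

Expand $H=\sum_l\alpha_lP_l$ and $A_j=\sum_k\beta^{(j)}_kQ^{(j)}_k$ in products of Pauli operators, absorbing signs into the operators so that all coefficients are positive. Let $\tilde Q^{(j)}_k=U_{>j}Q^{(j)}_kU_{>j}^\dagger$, where $U_{>j}=e^{-\ii A_p\theta_p/2}\cdots e^{-\ii A_{j+1}\theta_{j+1}/2}$.

A \emph{query of order $r$} specifies an ansatz, a point $\theta$, and indices $j_1\le\dots\le j_r$. For $\mathbf{k}=(k_1,\dots,k_r)$, put $\beta_{\mathbf k}=\beta^{(j_1)}_{k_1}\cdots\beta^{(j_r)}_{k_r}$ and
\[
L_{\mathbf k}(M)=(\ii/2)^r\,\ev{\,[\tilde Q^{(j_1)}_{k_1},[\dots,[\tilde Q^{(j_r)}_{k_r},M]\dots]]\,}{\theta}.
\]
For $r=0$ the only tuple is the empty one, with $\beta_{\mathbf k}=1$ and $L_{\mathbf k}(M)=\ev{M}{\theta}$. Differentiating $f(\theta)=\ev{H}{\theta}$, largest index first, gives
\[
\partial_{j_1}\cdots\partial_{j_r}f(\theta)=\sum_{\mathbf k,l}\beta_{\mathbf k}\alpha_l\,L_{\mathbf k}(P_l).
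\]
Each $\tilde Q$ is a Hermitian unitary, so the linear map $M\mapsto\frac{\ii}{2}[\tilde Q,M]$ preserves Hermiticity and does not increase the norm. Hence, for Hermitian $M$, the number $L_{\mathbf k}(M)$ is real and
\begin{equation}\label{eq:contraction}
|L_{\mathbf k}(M)|\le\|M\|.
\end{equation}

\begin{definition}[Sampling oracle]
The oracle $\mathcal{O}_H$ answers a query as follows.
\begin{enumerate}
\item Discard the pairs $(\mathbf k,l)$ whose commutator vanishes because of disjoint supports. Let $\Gamma$ be the sum of $\beta_{\mathbf k}\alpha_l$ over the remaining pairs.
\item Draw one remaining pair with probability $\beta_{\mathbf k}\alpha_l/\Gamma$.
\item Make one measurement, whose outcome is a sign $\sigma$ with mean $L_{\mathbf k}(P_l)$.
\item Return the number $\Gamma\sigma$.
\end{enumerate}
Each call uses fresh randomness. If no pair remains, then $\Gamma=0$ and we take $\sigma$ to be a fair coin.
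\end{definition}

The answer is an unbiased estimate of the requested value or derivative. Step 3 is a Pauli measurement when $r=0$ and a Hadamard test otherwise. Step 1 discards nothing when $r=0$. When $r=1$ it discards the pairs for which $P_l$ and $\tilde Q^{(j_1)}_{k_1}$ share no qubit, after pulses that trivially commute through $Q^{(j_1)}_{k_1}$ are cancelled. For higher orders we use only that the decision depends on the query, on $\mathbf k$, and on the set of qubits on which $P_l$ acts.

\subsection{Query complexity}

An algorithm $\mathcal A$ for a family $\mathcal H$ is classical, and may be randomized and adaptive. It has access to $\mathcal O_H$ for an unknown $H\in\mathcal H$, may change its ansatz between queries, and outputs a description of a state $\ket\psi$. It is a \emph{$k$th-order algorithm} if its queries have order at most $k$.

\begin{definition}[Error and vicinity]
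The error of $\mathcal A$ is
\[
\Err(\mathcal A,\mathcal H)=\sup_{H\in\mathcal H}\E\big[\ev{H}{\psi}-\lambda_{\min}(H)\big].
\]
For $\mu\in[0,\infty]$, we call $\mathcal A$ a $\mu$-vicinity algorithm if each state $\ket\theta$ that it queries satisfies $\ev{H'}{\theta}-\lambda_{\min}(H')\le\mu$ for some $H'\in\mathcal H$. The case $\mu=\infty$ imposes no restriction.
\end{definition}

\section{Oracle separation between zeroth-order and first-order algorithms}\label{sec:separation}

Throughout this section, $n\ge1$ and $0<\epsilon\le0.01n$. The family $\Hn$ is defined in Section \ref{sec:family}.

\begin{theorem}[Zeroth-order lower bound]\label{thm:lower}
A zeroth-order, $\mu$-vicinity algorithm that has error at most $\epsilon$ on $\Hn$ and makes at most $T$ queries satisfies
\[
T\ge\frac{n^4}{540\,\epsilon\,m},\qquad\text{where } m:=\min\{n,\;90\epsilon+4\mu\}.
\]
In particular, $T=\Omega(n^4/\epsilon^2)$ for $\mu=100\epsilon$, and $T=\Omega(n^3/\epsilon)$ for $\mu=\infty$.
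\end{theorem}

\begin{theorem}[First-order upper bound]\label{thm:upper}
Projected SGD gives a first-order, $100\epsilon$-vicinity algorithm that has error at most $\epsilon$ on $\Hn$ and makes $\lceil 8n^2/\epsilon\rceil$ queries.
\end{theorem}

\begin{theorem}[General lower bound]\label{thm:general}
An algorithm that has error at most $\epsilon$ on $\Hn$ and makes at most $T$ queries, of any orders and at any states, satisfies $T\ge n^2/(540\,\epsilon)$.
\end{theorem}

These imply Theorems 5.1, 5.2 and 5.3 of \cite{HN}, respectively. The next result is not needed for the separation. It shows that Theorem \ref{thm:lower} is sharp up to a constant for every $\mu$.

\begin{theorem}[Zeroth-order upper bound]\label{thm:tight}
For every $\mu\in[0,\infty]$, some zeroth-order, $\mu$-vicinity algorithm has error at most $\epsilon$ on $\Hn$ and makes $\lceil 5n^4/(\epsilon m)\rceil$ queries.
\end{theorem}

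\subsection{Defining $\Hn$}\label{sec:family}

\begin{definition}[\cite{HN}]
Let $\delta=\sqrt{45\epsilon/n}$. The family $\Hn$ consists of the observables
\[
H_v=-\sum_{i=1}^n h_i,\qquad h_i=\sin\!\big(\tfrac\pi4+v_i\delta\big)X_i+\cos\!\big(\tfrac\pi4+v_i\delta\big)Z_i,\qquad v\in\{-1,1\}^n.
\]
\end{definition}

Write $s=\sin\delta$ and $c=\cos\delta$. Since $\delta^2\le0.45$, we have $\delta<\pi/4$, $\;\delta/2\le s\le\delta$, and $c\ge1-\delta^2/2\ge0.775$. Thus
\begin{equation}\label{eq:constants}
4\epsilon\le ns^2\le45\epsilon,\qquad 2c^2\ge 6/5.
\end{equation}
In terms of the rotated Pauli operators $X_i'=(X_i-Z_i)/\sqrt2$ and $Z_i'=(X_i+Z_i)/\sqrt2$,
\[
h_i=c\,Z_i'+s\,v_iX_i'.
\]
Each $h_i$ has eigenvalues $\pm1$, so $\lambda_{\min}(H_v)=-n$. For a state $\ket\psi$, define its excess energy $\Delta_v(\psi)$ and its \emph{transverse polarization} $x(\psi)\in[-1,1]^n$ by
\[
\Delta_v(\psi)=\ev{H_v}{\psi}+n,\qquad x_i(\psi)=\ev{X_i'}{\psi}.
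\]

\subsection{Proof of Theorem \ref{thm:lower}: zeroth-order lower bound}\label{sec:lower}

\subsubsection{Energy controls polarization}

\begin{lemma}\label{lem:energy}
For every state $\ket\psi$ and every $v\in\{-1,1\}^n$, we have $\|x(\psi)-sv\|^2\le2\Delta_v(\psi)$.
\end{lemma}

\begin{proof}
Let $x_i=x_i(\psi)$ and $z_i=\ev{Z_i'}{\psi}$. These are orthogonal components of a Bloch vector, so $x_i^2+z_i^2\le1$. Therefore
\[
(x_i-sv_i)^2\le(x_i-sv_i)^2+(z_i-c)^2\le2\,(1-cz_i-sv_ix_i)=2\big(1-\ev{h_i}{\psi}\big).
\]
Now sum over $i$.
\end{proof}

\subsubsection{Describing a single query}

\begin{lemma}\label{lem:query}
Fix a query of any order to $\mathcal O_{H_v}$. Its scale $\Gamma$ does not depend on $v$, and its sign $\sigma$ satisfies
\[
\E\sigma=a+w\cdot v,\qquad \Var(\sigma)\ge1/6,\qquad \|w\|\le s,
\]
where $a\in\mathbb R$ and $w\in\mathbb R^n$ depend only on the query. For a zeroth-order query at the state $\ket\theta$, moreover, $\|w\|\le s\|x(\theta)\|/n$.
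\end{lemma}

\begin{proof}
The terms $-X_i$ and $-Z_i$ of $H_v$ have the same support, so for each $\mathbf k$ they are kept or discarded together. Their coefficients are positive and sum to $\sqrt2c$ for either value of $v_i$. Hence neither $\Gamma$ nor the probability $\pi_{\mathbf k,i}$ of drawing $\mathbf k$ together with a term on qubit $i$ depends on $v$. If $\Gamma=0$, take $a=0$ and $w=0$. Otherwise, by linearity of $L_{\mathbf k}$,
\[
\E\sigma=-\frac1{\sqrt2c}\sum_{\mathbf k,i}\pi_{\mathbf k,i}\,L_{\mathbf k}(h_i).
\]
This is affine in $v$, with coefficients $w_i=-\frac{s}{\sqrt2c}\sum_{\mathbf k}\pi_{\mathbf k,i}L_{\mathbf k}(X_i')$. By \eqref{eq:contraction} and \eqref{eq:constants}, we get $\Var(\sigma)=1-(\E\sigma)^2\ge1-1/(2c^2)\ge1/6$ and $\|w\|\le\sum_i|w_i|\le s$. At order zero each qubit is drawn with probability $1/n$, so $|w_i|\le s|x_i(\theta)|/n$.
\end{proof}

\subsubsection{Tracking the variance of one bit}

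\begin{lemma}\label{lem:variance}
Let $v$ be uniform on $\{-1,1\}^n$, let $R$ be a random variable independent of $v$, and let $\sigma_1,\dots,\sigma_T$ be signs. Write $\tau_t=(R,\sigma_1,\dots,\sigma_t)$. Suppose that
\[
\E[\sigma_t\mid v,\tau_{t-1}]=a_t+w_t\cdot v,\qquad \Var(\sigma_t\mid v,\tau_{t-1})\ge1/6,
\]
where $a_t$ and $w_t$ are functions of $\tau_{t-1}$. Then every $\mathbb R^n$-valued function $\hat v$ of $\tau_T$ satisfies
\[
\E\|\hat v-v\|^2\ge n-6\sum_{t=1}^T\E\|w_t\|^2.
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $\mathcal F_t$ consist of $\tau_t$ and all the bits $v_j$ with $j\ne i$. Put $D_t=\E\Var(v_i\mid\mathcal F_t)$, so that $D_0=1$. Once $\mathcal F_{t-1}$ is fixed, the mean of $\sigma_t$ given $v_i$ is a constant plus $w_{t,i}v_i$. Hence
\[
|\Cov(v_i,\sigma_t\mid\mathcal F_{t-1})|=|w_{t,i}|\Var(v_i\mid\mathcal F_{t-1})\le|w_{t,i}|.
\]
Also $\Var(\sigma_t\mid\mathcal F_{t-1})\ge1/6$, by the law of total variance. Applying \eqref{eq:regression} conditionally on $\mathcal F_{t-1}$ and averaging gives $D_{t-1}-D_t\le6\E w_{t,i}^2$. Since $\hat v_i$ is a function of $\mathcal F_T$,
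\[
\E(\hat v_i-v_i)^2\ge D_T\ge1-6\sum_{t=1}^T\E w_{t,i}^2.
\]
Now sum over $i$.
\end{proof}

\subsubsection{Completing the proof}

Take any algorithm, of any order, with error at most $\epsilon$ and at most $T$ queries. Run it on $H_v$ for a uniformly random $v$. Let $R$ be its internal randomness and $\sigma_t$ the sign produced by its $t$th query. If it stops early, let the remaining signs be fair coins, with $a_t=0$ and $w_t=0$.

Each scale $\Gamma$ is determined by its query. So $\tau_{t-1}$ determines the $t$th query, and $\tau_T$ determines the output $\ket\psi$. Lemma \ref{lem:query} then supplies the hypotheses of Lemma \ref{lem:variance}. By Lemma \ref{lem:energy} and \eqref{eq:constants}, the estimate $\hat v=x(\psi)/s$ has $\E\|\hat v-v\|^2\le2\epsilon/s^2\le n/2$. We conclude that
\begin{equation}\label{eq:main}
\sum_{t=1}^T\E\|w_t\|^2\ge\frac n{12}.
\end{equation}

Suppose now that the algorithm is a zeroth-order, $\mu$-vicinity algorithm. Each queried state $\ket\theta$ has $\Delta_u(\theta)\le\mu$ for some $u\in\{-1,1\}^n$. By Lemma \ref{lem:energy} again,
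\[
\|x(\theta)\|^2\le2\|su\|^2+2\|x(\theta)-su\|^2\le90\epsilon+4\mu.
\]
Trivially $\|x(\theta)\|^2\le n$ as well. Lemma \ref{lem:query} gives $\|w_t\|^2\le s^2m/n^2\le45\epsilon m/n^3$, and \eqref{eq:main} yields $T\ge n^4/(540\,\epsilon m)$. \qed

\begin{remark}
One convexity step in \cite{HN} amounts to telling the algorithm, after each query, which qubit was measured. Our argument also covers that more generous oracle. Include the independent uniform qubit labels $I_1,\dots,I_T$ in $R$. Then $w_t$ is supported on coordinate $I_t$, where its size is at most $s|x_{I_t}(\theta)|$, and the variance bound is unchanged. The $t$th state is independent of $I_t$, so $\E\|w_t\|^2\le s^2m/n$. For $\mu=100\epsilon$, inequality \eqref{eq:main} returns the original rate $\Omega(n^3/\epsilon^2)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}: first-order upper bound}\label{sec:upper}

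We use the ansatz and feasible set of \cite{HN}. Let $\ket\Psi$ be the common $+1$ eigenvector of $Z_1',\dots,Z_n'$, and let $A_j=Y_j$ for $1\le j\le n$. Then $\ev{Z_j'}{\theta}=\cos\theta_j$ and $\ev{X_j'}{\theta}=\sin\theta_j$, so
\begin{equation}\label{eq:objective}
f(\theta)=-\sum_{j=1}^n\cos(\theta_j-\delta v_j),\qquad \Delta_v(\theta)\le\tfrac12\|\theta-\delta v\|^2.
\end{equation}
On the cube $K=[-\delta,\delta]^n$ we have $\Delta_v(\theta)\le2n\delta^2=90\epsilon$, so all queries in $K$ are allowed. There we also have $|\theta_j-\delta v_j|<\pi/2$. Since $\xi\sin\xi\ge\xi^2/2$ for $|\xi|\le\pi/2$,
\begin{equation}\label{eq:drift}
\nabla f(\theta)\cdot(\theta-\delta v)\ge\tfrac12\|\theta-\delta v\|^2\qquad(\theta\in K).
\end{equation}

Start at $\theta=0$ and fix the step size $\eta=\epsilon/(2n^2)<1$. In each step, choose $j$ uniformly, query $\partial_jf(\theta)$, and receive an answer $y$. Set $g=ny\,e_j$, where $e_j$ is the $j$th coordinate vector, and replace $\theta$ by the point of $K$ nearest to $\theta-\eta g$.

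The oracle keeps only the two terms on qubit $j$, so $|y|=\sqrt2c$. Thus $\E[g\mid\theta]=\nabla f(\theta)$ and $\|g\|^2\le2n^2$. Let $d_t$ be the value of $\E\|\theta-\delta v\|^2$ after $t$ steps. Projection onto $K$ cannot increase the distance to $\delta v\in K$, so expanding the square and using \eqref{eq:drift} gives
\[
d_{t+1}\le(1-\eta)d_t+2n^2\eta^2=(1-\eta)d_t+\eta\epsilon,\qquad d_0=45\epsilon.
\]
After $T=\lceil4/\eta\rceil=\lceil8n^2/\epsilon\rceil$ steps, $d_T\le\epsilon+44e^{-4}\epsilon\le2\epsilon$. By \eqref{eq:objective}, outputting the last iterate gives error at most $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:general}: general lower bound}

Inequality \eqref{eq:main} was proved for arbitrary queries, and Lemma \ref{lem:query} always gives $\|w_t\|^2\le s^2\le45\epsilon/n$. Hence $T\ge n^2/(540\,\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:tight}: zeroth-order upper bound}

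Keep the ansatz of Section \ref{sec:upper} and set $\phi=\min\{\pi/2,\;\delta+\sqrt{2\mu/n}\}$. Draw $u$ uniformly from $\{-1,1\}^n$ and make a zeroth-order query at $\theta=\phi u$. This is allowed, since \eqref{eq:objective} gives $\Delta_u(\theta)\le n(\phi-\delta)^2/2\le\mu$. The answer $y$ satisfies
\[
|y|=\sqrt2\,nc,\qquad \E[y\mid u]=-nc\cos\phi-(u\cdot v)\,s\sin\phi.
\]
So the vector $g=-yu/(s\sin\phi)$ has mean $v$ and squared norm $2n^3c^2/(s\sin\phi)^2$. Let $\bar g$ be the average of $T$ independent copies of $g$, and output the state with parameter $\delta\bar g$. By \eqref{eq:objective} and $\delta\le\tan\delta$, the error is at most
\[
\frac{\delta^2}2\E\|\bar g-v\|^2\le\frac{n^3}{T\sin^2\phi}.
\]
Finally, $\sin^2\phi\ge(2\phi/\pi)^2\ge\min\{1,\;4(45\epsilon+2\mu)/(\pi^2n)\}\ge m/(5n)$. Thus $T=\lceil5n^4/(\epsilon m)\rceil$ queries suffice. \qed

\section{Conclusion and open questions}\label{sec:conclusion}

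Both lower bounds of Harrow and Napp follow from the single inequality \eqref{eq:main}. The query types differ only in how large $\|w\|^2$ can be. It is $O(\epsilon/n)$ for an arbitrary query, $O(\epsilon/n^2)$ for an energy measurement, and $O(\epsilon^2/n^3)$ for an energy measurement near the optimum. Each of the resulting bounds is attained. On this family, gradient measurements therefore save a factor of $\Theta(n^2/\epsilon)$ near the optimum, and a factor of $\Theta(n)$ when any state may be queried.

Lemma \ref{lem:energy} uses the fact that the qubits do not interact. It would be interesting to find natural interacting families for which the energy controls the polarization in a similar way. One may also ask for the sharp rates when the oracle measures many commuting terms on each prepared state. An answer then takes more than two values, so \eqref{eq:regression} no longer applies as it stands.

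\end{document}
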